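# A Short Deterministic Proof of POMDP Recovery up to an Observability Partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that has learned to predict a partially observable system may also need to know which hidden states the system is likely to occupy. Shaw, Manderson, Kessens and Roy showed that a change of basis extracts this information from a Predictive State Representation (PSR), up to classes of states that look alike under all full-rank actions. Their proof uses a random linear combination of matrices, a block-structure lemma, and Haar-distributed rotations. We prove the same theorem without these ingredients. The final vector of the PSR is written as the sum of a basis of common eigenvectors, and that basis is the required transform. The construction is deterministic, and its verification uses only elementary linear algebra.

## 1 Introduction

A robot working on a latched door may predict its sensor readings perfectly and still be unable to pursue the goal "release the latch," because its model has no coordinate for the latch. Spectral methods for Partially Observable Markov Decision Processes (POMDPs) have this difficulty. They return a linear PSR [2, 13], which describes the system in an unknown basis.

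Shaw et al. [15, Theorem 1] recover enough of this basis to compute the likelihood of each class of aliased states after any history. They diagonalize a randomly weighted sum of matrices, and show that almost surely its eigenvalues separate the classes. A commutation argument shows that the remaining error is block-diagonal. They then rescale the eigenvectors. Since a scale factor may vanish, they first rotate each block at random, and use properties of Haar measure to show that almost surely no factor is zero.

Our proof starts from the observation that the theorem constrains only the *sum* of the basis vectors in each class. This sum is the component of the PSR's final vector in a common eigenspace, so it can be computed before any eigenvector is chosen. It remains to pick a basis of that eigenspace with a prescribed nonzero sum, which takes one basis extension and one subtraction. No vector is rescaled and nothing is sampled.

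Section 4 states the theorem and the algorithm. The complete proof is in Appendix A.2. Its only prerequisite is the classical similarity between a PSR and its POMDP, which we prove in Appendix A.1.

## 2 Problem Setting

Consider a POMDP with states $\mathcal S=\{1,\dots,r\}$, a finite action set $\mathcal A$, a finite observation set $\mathcal O$, and initial distribution $b_\pi$. Rewards and discounting play no role here.

Action $a$ has a row-stochastic transition matrix $T^a$. The diagonal matrix $O^{ao}$ has as its $i$th entry the probability of observing $o$ when action $a$ is taken in state $i$. Thus $\sum_o O^{ao}=I$. Let $\mathcal A_{\mathit{full}}$ be the set of actions for which $T^a$ is nonsingular.

For a string $w=(a_1,o_1,\dots,a_n,o_n)$, put
$$N^w=O^{a_1o_1}T^{a_1}\cdots O^{a_no_n}T^{a_n},$$
with $N^\varepsilon=I$ for the empty string. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_S$ for the indicator vector of $S\subseteq\mathcal S$.

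## 3 Learning Predictive State Representations

### 3.1 The Hankel Matrix and Its Factors

*Histories* are the strings of length at most $\ell$, and *tests* are the strings of length at most $\ell'$. Both include $\varepsilon$, and either bound may be infinite. The forward, backward and Hankel matrices are defined by
$$\mathbf{Forw}_{h,:}=b_\pi^TN^h,\qquad \mathbf{Back}_{:,t}=N^t\mathbf 1,\qquad \mathcal H=\mathbf{Forw}\cdot\mathbf{Back}.$$
The entry $\mathcal H_{h,t}$ is the likelihood of the observations in the string $ht$, given its actions. Let $J$ be the set of histories of length less than $\ell$, and let $Jao$ be the same set with $(a,o)$ appended to each member.

### 3.2 Assumptions

We make the rank assumption of [15, Sec. 3.2]: both $\mathbf{Forw}_{J,:}$ and $\mathbf{Back}$ have rank $r$.

Shaw et al. also assume ergodicity under uniform exploration, so that empirical frequencies converge to $\mathcal H$ with $b_\pi$ the stationary distribution. Their theorem takes the exact $\mathcal H$ as given, so we may allow $b_\pi$ to be any distribution for which the rank assumption holds. As in their theorem, arithmetic and eigenvalue computations are exact.

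### 3.3 Constructing the Linear PSR

Given any rank factorization $\mathcal H=AV^T$, the linear PSR consists of the solutions $M^{ao}$, $m_0$ and $m_\infty$ of
$$A_{J,:}M^{ao}V^T=\mathcal H_{Jao,:},\qquad m_0^TV^T=\mathcal H_{\varepsilon,:},\qquad Am_\infty=\mathcal H_{:,\varepsilon}.\tag{1}$$
We call $m_\infty$ the *final vector*. The following fact goes back to Carlyle and Paz [3].

**Proposition 1.** *The equations (1) have unique solutions, and there is a nonsingular $P\in\mathbb R^{r\times r}$ such that, for all $a$ and $o$,*
$$M^{ao}=PO^{ao}T^aP^{-1},\qquad m_0^T=b_\pi^TP^{-1},\qquad m_\infty=P\mathbf 1.\tag{2}$$

## 4 Computing the Similarity Transform

The learner knows the left-hand sides of (2), but not $P$. We seek a substitute for $P$ that gives correct likelihoods for the following sets of states.

**Definition 1 ([15]).** States $i$ and $j$ are equivalent if $O^{ao}_{ii}=O^{ao}_{jj}$ for all $a\in\mathcal A_{\mathit{full}}$ and $o\in\mathcal O$. The equivalence classes form the *full-rank observability partition* $\mathcal S_\Pi$.

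**A running example.** Take the three-state Sense-Float-Reset system of [15], with rewards unobserved. The action `float` performs a random walk on a path and always emits 0. The action `sense` keeps the state fixed, and emits 1 in state 1 and 0 elsewhere. The action `reset` has the same emissions as `sense` and moves the system to state 1. The classes are $\{1\}$ and $\{2,3\}$. Suppose the rank factorization gives
$$P=\begin{pmatrix}1&0&0\\1&1&1\\0&1&-1\end{pmatrix},\qquad m_\infty=\begin{pmatrix}1\\3\\0\end{pmatrix}.$$

### 4.1 Recovery up to the Partition

**Theorem 1 (Shaw et al. [15], in deterministic form).** *Under the assumptions of Sec. 3.2, there is a deterministic algorithm that takes $m_0$, $\{M^{ao}\}$ and $m_\infty$ and returns a nonsingular matrix $\tilde P$ with the following property. Define*
$$\tilde b_\pi^T=m_0^T\tilde P,\qquad \tilde O^{ao}\tilde T^a=\tilde P^{-1}M^{ao}\tilde P,\qquad \tilde b_\infty=\tilde P^{-1}m_\infty.$$
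*Then, with the states numbered to match the columns of $\tilde P$,*
$$\sum_{i\in S}(\tilde b_\pi)_i=\sum_{i\in S}(b_\pi)_i,\tag{3}$$
$$\sum_{i\in S}\big(\tilde b_\pi^T\tilde O^{a_1o_1}\tilde T^{a_1}\cdots\tilde O^{a_no_n}\tilde T^{a_n}\big)_i=\sum_{i\in S}\big(b_\pi^TO^{a_1o_1}T^{a_1}\cdots O^{a_no_n}T^{a_n}\big)_i,\tag{4}$$
$$\tilde b_\infty=\mathbf 1,\tag{5}$$
*for every $S\in\mathcal S_\Pi$ and every string $(a_1,o_1,\dots,a_n,o_n)$.*

The numbering is fixed once, independently of the string. It is needed because permuting the hidden states leaves $\mathcal H$ unchanged, and it is also used in [15, Appendix A.4]. The algorithm itself determines which columns belong to a common class. As in [15], the symbol $\tilde O^{ao}\tilde T^a$ denotes the transformed product as a whole.

### 4.2 Recovering One Subspace per Class

Put $M^a=\sum_oM^{ao}$. Whenever $M^a$ is nonsingular, we follow [15] in forming
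$$E^{ao}=M^{ao}(M^a)^{-1}.$$
The first step finds the common eigenspaces of these matrices.

> **Step 1.** Start with a list whose only member is $\mathbb R^r$. For each $E^{ao}$ in turn, replace every space on the list by its nonzero intersections with the eigenspaces of $E^{ao}$.

In the hidden coordinates, this step just sorts the states by their observation probabilities. It ends with one space per class, and $\mathbb R^r$ is the direct sum of these spaces. In the example, they are the line through $(1,1,0)^T$ and the plane $x_1=0$.

### 4.3 Recovering Class Likelihoods from the Final Vector

The second step chooses bases of these spaces whose vectors add up to $m_\infty$.

> **Step 2.** Write $m_\infty=\sum_W u_W$, with one term $u_W\in W$ for each space $W$ on the list. Extend $u_W$ to a basis $u_W,v_2,\dots,v_d$ of $W$, where $d=\dim W$, and take
> $$u_W-(v_2+\dots+v_d),\quad v_2,\quad\dots,\quad v_d\tag{6}$$
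> as one block of columns of $\tilde P$.

In the example, $m_\infty=(1,1,0)^T+(0,2,0)^T$. Extending the second term by $v_2=(0,0,1)^T$ gives
$$\tilde P=\begin{pmatrix}1&0&0\\1&2&0\\0&-1&1\end{pmatrix}.$$
After `reset` and then `float`, the true belief is $(\tfrac12,\tfrac12,0)$. Multiplying by $P^{-1}\tilde P$ gives the learned belief $(\tfrac12,\tfrac14,\tfrac14)$, which has the same class sums.

The example also shows why rescaling needs a repair. In the eigenbasis $(1,1,0)^T,(0,1,0)^T,(0,0,1)^T$, the final vector has coordinates $(1,2,0)$. Scaling the basis by these coordinates destroys the third column, which is what the Haar rotations of [15] are there to prevent. Formula (6) needs only $u_W\neq0$, and this always holds.

**Summary.** The algorithm consists of Steps 1 and 2, and Appendix A.2 proves it correct. The list never holds more than $r$ spaces. The work is therefore at most $|\mathcal A||\mathcal O|$ eigenvalue computations on $r\times r$ matrices, together with polynomially many Gaussian eliminations.

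## 5 On the Necessity of Matching Column Sums

The proof derives all three conclusions from the identity $\tilde P\mathbf 1_S=P\mathbf 1_S$. Conversely, every valid transform satisfies this identity. By (2), equations (3) and (4) say that
$$b_\pi^TN^w\big(P^{-1}\tilde P\mathbf 1_S-\mathbf 1_S\big)=0\quad\text{for all strings }w.$$
The row vectors $b_\pi^TN^w$ span $\mathbb R^r$ by the rank assumption, so the vector in parentheses is zero. Thus the column sums prescribed in Step 2 are forced by the theorem.

## 6 Related Work

The closest work is that of Shaw et al. [15], whose proof is the only earlier one we know. The theorem, the matrices $E^{ao}$, and the idea of normalizing with the final vector are theirs. They obtain eigenvectors by the randomized method of He, Kressner and Plestenjak [6]. Our Step 1 is the textbook procedure for simultaneous diagonalization [7, Sec. 1.3]. Our contribution is the reduction to column sums and their direct construction in Step 2. Together, the two steps replace the random-weight lemma, the block-diagonal lemma and the Haar-measure argument of [15, Appendices A.3–A.5].

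Reading emission probabilities from the eigenvalues of a quotient of observable matrices goes back at least to Chang [4]. The idea was developed for hidden Markov models in [8, 14], and related spectral methods were applied to POMDPs in [1, 5]. Zhang et al. [17] give finite-sample recovery guarantees by likelihood methods, and show that recovery up to relabeling can fail when two states have the same emissions.

Changes of basis that preserve sums over aliased states are familiar from work on the equivalence of hidden and aggregated Markov models. See Ito, Amari and Kobayashi [9], Kienker [11], Larget [12], and Weiss and Nadler [16]. The matrix $P^{-1}\tilde P$ is a transformation of this kind. For planning with POMDP models, see [10].

## 7 Conclusion and Future Work

Recovery up to the full-rank observability partition amounts to writing the final vector as the sum of a basis of common eigenvectors. Like the original theorem, our result concerns an exact PSR. With estimated matrices, Step 1 would need tolerances, and a single randomized eigendecomposition may be numerically preferable. Step 2 can follow either method. We leave its finite-sample analysis open.

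## References

1. Azizzadenesheli, K., Lazaric, A., Anandkumar, A.: Reinforcement learning of POMDPs using spectral methods. COLT (2016)
2. Boots, B., Siddiqi, S.M., Gordon, G.J.: Closing the learning-planning loop with predictive state representations. Int. J. Robot. Res. 30 (2011)
3. Carlyle, J.W., Paz, A.: Realizations by stochastic finite automata. J. Comput. Syst. Sci. 5 (1971)
4. Chang, J.T.: Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. Math. Biosci. 137 (1996)
5. Guo, Z.D., Doroudi, S., Brunskill, E.: A PAC RL algorithm for episodic POMDPs. AISTATS (2016)
6. He, H., Kressner, D., Plestenjak, B.: Randomized methods for computing joint eigenvalues, with applications to multiparameter eigenvalue problems and root finding. arXiv:2409.00500 (2024)
7. Horn, R.A., Johnson, C.R.: Matrix Analysis, 2nd edn. Cambridge University Press (2013)
8. Hsu, D., Kakade, S.M., Zhang, T.: A spectral algorithm for learning hidden Markov models. J. Comput. Syst. Sci. 78 (2012)
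9. Ito, H., Amari, S., Kobayashi, K.: Identifiability of hidden Markov information sources and their minimum degrees of freedom. IEEE Trans. Inf. Theory 38 (1992)
10. Kaelbling, L.P., Littman, M.L., Cassandra, A.R.: Planning and acting in partially observable stochastic domains. Artif. Intell. 101 (1998)
11. Kienker, P.: Equivalence of aggregated Markov models of ion-channel gating. Proc. R. Soc. Lond. B 236 (1989)
12. Larget, B.: A canonical representation for aggregated Markov processes. J. Appl. Probab. 35 (1998)
13. Littman, M.L., Sutton, R.S., Singh, S.: Predictive representations of state. NIPS (2001)
14. Mossel, E., Roch, S.: Learning nonsingular phylogenies and hidden Markov models. Ann. Appl. Probab. 16 (2006)
15. Shaw, S., Manderson, T., Kessens, C., Roy, N.: Toward learning POMDPs beyond full-rank actions and state observability. arXiv:2601.18930 (2026)
16. Weiss, R., Nadler, B.: Learning parametric-output HMMs with two aliased states. ICML (2015). arXiv:1502.02158
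17. Zhang, J., Amin, S., Zhang, J., Jaillet, P.: From likelihood convergence to parameter convergence in POMDPs. arXiv:2611.12575 (2026)

## A Appendix: Proofs

### A.1 Proof of Proposition 1

Write $F=\mathbf{Forw}$ and $B=\mathbf{Back}$. By the rank assumption, $F$ and $F_{J,:}$ have left inverses and $B$ has a right inverse. In particular, $\mathcal H=FB$ has the same row space as $B$. The rows of $B$ and of $V^T$ are two bases of this space, so $V^T=PB$ for a nonsingular $P$. Cancelling $B$ in $APB=FB$ gives $A=FP^{-1}$. The equations (1) now read
$$F_{J,:}\,P^{-1}M^{ao}P\,B=F_{J,:}\,O^{ao}T^a\,B,\qquad m_0^TPB=b_\pi^TB,\qquad FP^{-1}m_\infty=F\mathbf 1.$$
Cancelling $F_{J,:}$, $F$ and $B$ shows that they are equivalent to (2). $\square$

### A.2 Proof of Theorem 1

For $C\subseteq\mathcal S$, let $W_C$ be the span of the columns of $P$ indexed by $C$. The columns of $P$ form a basis, so $W_C\cap W_D=W_{C\cap D}$ and $\mathbb R^r=\bigoplus_{S\in\mathcal S_\Pi}W_S$.

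**Step 1 finds the spaces $W_S$.** Summing (2) over $o$ gives $M^a=PT^aP^{-1}$. So $M^a$ is nonsingular exactly when $a\in\mathcal A_{\mathit{full}}$, and then $E^{ao}=PO^{ao}P^{-1}$. The $\lambda$-eigenspace of this matrix is $W_D$, where $D=\{i:O^{ao}_{ii}=\lambda\}$. Intersecting $W_C$ with these eigenspaces therefore splits $C$ according to the value of $O^{ao}_{ii}$. The list starts with $W_{\mathcal S}=\mathbb R^r$, so by Definition 1 it ends as $\{W_S:S\in\mathcal S_\Pi\}$. This includes the case $\mathcal A_{\mathit{full}}=\emptyset$, where there is one class.

Since $\dim W_S=|S|$, we may number the states so that the block of columns that Step 2 takes from $W_S$ is indexed by $S$.

**Step 2 matches the column sums.** We have $m_\infty=P\mathbf 1=\sum_SP\mathbf 1_S$, with $P\mathbf 1_S\in W_S$. Components in a direct sum are unique, so $u_{W_S}=P\mathbf 1_S$. This vector is nonzero because $P$ is nonsingular, and so it extends to a basis of $W_S$. Subtracting the other basis vectors from the first leaves a basis. Hence (6) is a basis of $W_S$ whose sum is $P\mathbf 1_S$. It follows that $\tilde P$ is nonsingular and
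$$\tilde P\mathbf 1_S=P\mathbf 1_S\qquad\text{for all }S\in\mathcal S_\Pi.\tag{7}$$

**The conclusions follow.** Let $w=(a_1,o_1,\dots,a_n,o_n)$ with $n\ge0$, and put $M^w=M^{a_1o_1}\cdots M^{a_no_n}$. Cancelling adjacent factors $\tilde P\tilde P^{-1}$, then using (7), and then using (2), we get
$$\tilde b_\pi^T\tilde O^{a_1o_1}\tilde T^{a_1}\cdots\tilde O^{a_no_n}\tilde T^{a_n}\mathbf 1_S=m_0^TM^w\tilde P\mathbf 1_S=m_0^TM^wP\mathbf 1_S=b_\pi^TN^w\mathbf 1_S.$$
This is (3) for $n=0$ and (4) for $n>0$. Summing (7) over $S$ gives $\tilde P\mathbf 1=m_\infty$, which is (5). $\square$

*Remark.* For $a\in\mathcal A_{\mathit{full}}$, the $i$th column of $\tilde P$ is an eigenvector of $E^{ao}$ with eigenvalue $O^{ao}_{ii}$. So $\tilde P^{-1}E^{ao}\tilde P=O^{ao}$, and the observation matrices of the full-rank actions are recovered exactly. If every class is a singleton, then (7) says that $\tilde P=P$, and all transition and observation matrices are recovered.
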